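# Doubling Averaged Hindsight Prices for Asymptotically Optimal Long-Duration Storage Dispatch

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines what a microgrid pays for dispatching long-duration energy storage (LDES) from an average of hindsight-optimal solutions when training data are unlimited. We consider Markov netloads, convex costs with a locally smooth price response, and a large capacity $H$. The least non-anticipatory cost in excess of unlimited storage is asymptotic to an explicit $\Gamma\propto H^{-2}$. We prove that following the median hindsight decision costs $\Theta(H^{-1-\ln2})$, while following the mean costs asymptotically $\frac14\Gamma\ln H$. The mean fails because the averaged hindsight price responds to the state of charge (SoC) half as strongly as it should. Doubling this response attains $\Gamma$, including its constant. For any fixed accuracy and confidence, $O(\ln\ln H)$ long scenarios suffice. Under independent, identically distributed netloads, we also show that an SoC reference regressed on netload history reproduces exactly half of the hindsight charging response. Tracking it has an excess cost that no capacity removes.

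## I. Introduction

An isolated microgrid must decide how much energy to hold in LDES without knowing future netloads. Qi, Baker and Xu [1] solve the dispatch problem in hindsight for many scenarios, average the resulting SoC trajectories by kernel regression, and track this average online. After a fault, they regenerate the trajectories from the current state. Their analysis improves with the number of scenarios, and their experiments improve with storage duration.

A basic question precedes any estimation error. With unlimited data, regression returns a conditional average of hindsight decisions, each of which was safe only because its own future was known. *How good is this average as a controller, and can the same hindsight solutions be combined into an optimal one?*

This paper answers both parts for large storage, with four contributions:

1. *Hindsight Price Law:* We compute the mean hindsight price as a function of SoC. To leading order, its deviation from the mid-capacity price is half of that used by an asymptotically optimal controller.
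2. *Cost of Averaging:* We prove that the mean of hindsight decisions loses a factor $\frac14\ln H$ and that the median loses a factor $\Theta(H^{1-\ln2})$.
3. *Optimal Correction:* Multiplying the averaged price deviation by $k>1$ costs $k^2/(4(k-1))$ times the optimum. The best multiplier is therefore $2$, whatever the cost curves and netload correlations in our model.
4. *Reference Tracking:* We prove an exact half-response identity for references regressed on netloads, valid for every capacity, horizon and window length.

Section II reviews related work, and Section III gives the model. Section IV states the dispatch rules and theorems. Section V treats two examples, and Section VI discusses the scope. The main proofs are in the Appendix.

## II. Literature Review

SoC references are learned from netload histories in [2], and from netload and SoC histories in [1]. Combining perfect-foresight solutions is an older idea. It includes averaging dual prices [3], averaging optimal values [4], and voting among scenarios [5], [6]. Sinclair et al. [7] bound the loss of value averaging by a quantity they call hindsight bias. Schmidt [8] compares LDES values under perfect and limited foresight numerically.

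The closest algorithmic result is that of Anunrojwong, Kumar and Kumar [9]. For trading with i.i.d. prices and capacity proportional to the horizon, they show that value averaging is optimal up to polylogarithmic factors for a broad range of distributions. They also describe a Bessel-type repulsion from empty storage. We study long-run operation, where both bounds are approached repeatedly. In this regime we identify the coefficient of the repulsion, prove that a logarithmic loss does occur, and remove it with the sharp constant.

For large batteries, Srivastava and Koksal [10] obtain a utility gap of order $(\ln H)^2/H^2$. For Brownian input and quadratic cost, Lifshits and Setterqvist [11] find the best stationary Markov feedback, which is a cotangent law. The constant $\Gamma$ and that feedback are theirs in this special case. Lifshits and Podchishchailov [12] compute the long-run distribution of the hindsight control, whose cost is $\Gamma/6$ in our notation. Lifshits and Nikitin [13] find a factor of two between online and hindsight *costs* under a one-sided constraint. To our knowledge, the factor of two between the *controls*, the costs of the mean and median rules, and the half-response identity are new.

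## III. Problem Formulation and Preliminaries

### A. Oracle Multi-Period Economic Dispatch

Let $\xi_t$ be the netload state, $h_t\in[0,H]$ the LDES SoC, and $\Delta_t=h_t-h_{t-1}$. Optimizing generation, curtailment, load shedding and conversion within a period leaves a cost $\varphi(\Delta_t,\xi_t)$. The **oracle economic dispatch (OED)** over $n$ periods from SoC $x$ is

$$
V(x)=\min\Big\{\sum_{t=1}^n\varphi(\Delta_t,\xi_t):\ h_0=x,\ h_n=H/2,\ 0\le h_t\le H\Big\}.\tag{1}
$$

Unless stated otherwise, $n\ge H^3$. Let $D(\lambda,\xi)$ denote a minimizer of $\varphi(\Delta,\xi)-\lambda\Delta$. It is the amount charged when stored energy has price $\lambda$, and it is nondecreasing in $\lambda$.

**Assumption 1.** The process $(\xi_t)$ is a stationary irreducible finite Markov chain with transition matrix $P$ and stationary law $\mu$. Each $\varphi(\cdot,\xi)$ is convex and Lipschitz on a compact interval containing $0$ in its interior, and is $+\infty$ elsewhere.

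**Assumption 2.** Near some price $\lambda_0$, each $D(\cdot,\xi)$ is unique and twice continuously differentiable. The functions $Z=D(\lambda_0,\cdot)$ and $A=\partial_\lambda D(\lambda_0,\cdot)$ satisfy

$$
\mu Z=0,\qquad a:=\mu A>0,\qquad \sigma^2:=\lim_{T\to\infty}\frac1T\operatorname{Var}\sum_{t=1}^TZ(\xi_t)>0 .
$$

Here $\mu g$ denotes the stationary mean of $g$. The price $\lambda_0$ balances charging and discharging. Periodic chains are allowed, as are states in which a power limit binds.

### B. Excess Cost

A policy is *non-anticipatory* if $h_t$ depends only on $\xi_0,\dots,\xi_t$ and independent randomization. Unlimited storage would charge $Z(\xi_t)$ in each period. We define the excess cost and its benchmark by

$$
\mathcal E=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\big[\varphi(\Delta_t,\xi_t)-\varphi(Z(\xi_t),\xi_t)\big],
\qquad \Gamma=\frac{\pi^2\sigma^4}{2aH^2}.\tag{2}
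$$

All asymptotic statements let $H\to\infty$ with $\varphi$ and $P$ fixed. We write $d(x)=1+\min\{x,H-x\}$.

### C. Hindsight Price

The random function $V$ is convex. We call $\Lambda(x)=-V'_+(x)$ the *hindsight price*. Proposition 1 locates it by running the storage at a constant trial price. This is a form of the known Lagrangian description of deterministic storage [14], and we prove the version we need.

**Proposition 1. Exit Characterization.** Let $V$ be differentiable at $x\in(0,H)$. Put $x_t=x+\sum_{j=1}^tD(\lambda,\xi_j)$, and suppose that $x_t$ first leaves $(0,H)$ at a time $\tau\le n$. Then $\Lambda(x)\ge\lambda$ if $x_\tau\le0$, and $\Lambda(x)\le\lambda$ if $x_\tau\ge H$.

*Proof.* Suppose $x_\tau\le0$, and let $h$ be optimal from $x-\epsilon$, where $0<\epsilon<x$. Set $e_t=\min_{0\le j\le t}(x_j-h_j)^+$ and $h'=h+e$. Then $e_0=\epsilon$, $e_t=0$ for $t\ge\tau$, and $h_t\le h'_t\le\max\{h_t,x_t\}$. Hence $h'$ runs from $x$ to $H/2$ within $[0,H]$.

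Whenever $e_t<e_{t-1}$, we have $h'_t\ge x_t$ and $h'_{t-1}\le x_{t-1}$, so $D(\lambda,\xi_t)\le\Delta'_t<\Delta_t$. By convexity, replacing $\Delta_t$ by $\Delta_t'$ does not increase $\varphi(\Delta,\xi_t)-\lambda\Delta$. Summing gives $V(x)\le V(x-\epsilon)-\lambda\epsilon$. The other case is symmetric. ∎

## IV. Dispatch Framework and Cost Analysis

### A. Averaged SoC References

We study three references with unlimited data. Each is followed exactly, which corresponds to the large tracking penalty in the analysis of [1].

**Netload regression.** Let $h^\star$ solve (1) with $n=T$ and $x=H/2$, breaking ties by minimizing $\sum_t(h_t-H/2)^2$. The reference is

$$
\hat h_t=\mathbb E[h_t^\star\mid\mathcal G_t],\tag{3}
$$

where $\mathcal G_t$ is generated by $\xi_t$ and any window of earlier netloads.

**Mean rule and median rule.** These rules re-solve from the actual SoC. After observing $\xi_t$, each possible continuation $\xi_{t+1},\dots,\xi_{t+n}$ defines a value function $V$ and a hindsight decision

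$$
h_t^\circ\in\arg\min_{0\le h\le H}\ \varphi(h-h_{t-1},\xi_t)+V(h).\tag{4}
$$

The mean rule moves to the conditional mean of $h_t^\circ$, and the median rule moves to a conditional median. These are the exact regression targets under squared and absolute loss.

### B. Price-Guided Single-Period Dispatch

Let $\bar V$ and $\bar\Lambda$ be the averages of $V$ and $\Lambda$ over scenarios. For $k\ge1$, the **gain-$k$ rule** is

$$
h_t\in\arg\min_{0\le h\le H}\ \varphi(h-h_{t-1},\xi_t)+k\bar V(h)+(k-1)\bar\Lambda(H/2)\,h .\tag{5}
$$

This convex problem values stored energy at the marginal price $\bar\Lambda(H/2)+k[\bar\Lambda(h)-\bar\Lambda(H/2)]$. The case $k=1$ is the value averaging of [4], [7], [9]. We propose $k=2$.

> **Algorithm 1: Doubled Hindsight Dispatch**
>
> **Stage 1 (offline).** Compute $V$ for $S$ independent scenarios and average the results.
>
> **Stage 2 (online).** In each period, observe $\xi_t$ and solve (5) with $k=2$.

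The algorithm has no tuning parameter and does not take $P$, $\lambda_0$, $a$ or $\sigma$ as an input.

### C. Theoretical Analysis on Excess Cost

**Theorem 1. Hindsight Price Law.** Under Assumptions 1 and 2, uniformly over $1\le x\le H-1$ and the initial netload state,

$$
\mathbb E\Lambda(x)=\lambda_0+\frac12\cdot\frac{\pi\sigma^2}{aH}\cot\frac{\pi x}{H}+O\big(d(x)^{-2}\big).\tag{6}
$$

For $1\le x\le H/2$, every median of $\Lambda(x)$ equals

$$
\lambda_0+\frac{\sigma^2\ln2}{2ax}+O\big(x^{-2}+xH^{-2}\big).\tag{7}
$$

**Theorem 2. Cost of Averaging and Optimality of Doubling.** Let Assumptions 1 and 2 hold. In (c) and (d), let $\bar V$ be the exact expectation, either stationary or conditional on $\xi_t$.

- **(a)** Every non-anticipatory policy has $\mathcal E\ge(1-O(H^{-1/2}))\,\Gamma$.
- **(b)** The median rule has $\mathcal E=\Theta(H^{-1-\ln2})$.
- **(c)** The mean rule and the gain-$1$ rule have $\mathcal E=\frac14\Gamma\,(\ln H+O(\ln\ln H))$.
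- **(d)** For fixed $k>1$, the gain-$k$ rule has
$$
\mathcal E=\Big(\frac{k^2}{4(k-1)}+o(1)\Big)\Gamma .
$$
It is therefore asymptotically optimal exactly when $k=2$.
- **(e)** There is $C=C(\varphi,P)$ with the following property. If $\epsilon,\delta\in(0,1)$ and $S\ge C\epsilon^{-1}\ln\frac{\ln H}{\epsilon\delta}$, then with probability at least $1-\delta$ over its scenarios, Algorithm 1 has $\mathcal E\le(1+\epsilon+CH^{-1/4})\Gamma$.

The following picture explains the result but is not used in the proof. Near empty storage, gain $k$ produces the SoC drift $k\sigma^2/(2h)$, which is that of a Bessel process of dimension $1+k$. The median gives dimension $1+\ln2$, so the storage runs empty too often. The mean gives the critical dimension $2$, which produces the logarithm. Doubling gives dimension $3$, that of Brownian motion conditioned never to reach zero.

**Theorem 3. Half Response of the Regressed Reference.** Let Assumptions 1 and 2 hold with i.i.d. netloads. For every $H$, $T$, window and state $\xi$,

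$$
\sum_{t=1}^T\mathbb E[\hat h_t-\hat h_{t-1}\mid\xi_t=\xi]=\frac12\sum_{t=1}^T\mathbb E[h^\star_t-h^\star_{t-1}\mid\xi_t=\xi].\tag{8}
$$

As $T\to\infty$, the excess cost per period of following $\hat h$ is at least

$$
\sum_\xi\mu(\xi)\big[\varphi(Z(\xi)/2,\xi)-\varphi(Z(\xi),\xi)\big]-O(1/H).\tag{9}
$$

The sum in (9) is positive and does not depend on $H$.

Appendices B, C and D prove the three theorems.

## V. Analytical Case Study

### A. Comparison of the Rules

Let the renewable surplus $\xi_t=\pm1$ be i.i.d. and symmetric, and let $\varphi=(\Delta-\xi)^2/2$ for $|\Delta|\le3$. This is a quadratic fuel cost for deviations from a base diesel output. Here $Z=\xi$ and $a=\sigma=1$. The theorems give the following costs.

| Dispatch rule | Excess cost per period |
|---|---|
| No storage | $1/2$ |
| Netload regression | at least $1/8-O(1/H)$ |
| Median | $\Theta(H^{-1.693\ldots})$ |
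| Mean, or gain $1$ | $\sim\pi^2\ln H/(8H^2)$ |
| Gain $3/2$ or $3$ | $\sim9\pi^2/(16H^2)$ |
| Gain $2$, and the optimum | $\sim\pi^2/(2H^2)$ |

If the surplus is instead a symmetric Markov chain with lag-one correlation $r\in(-1,1)$, then $\sigma^2=(1+r)/(1-r)$. The last three rows are multiplied by $\sigma^4$, and the best gain remains $2$.

### B. Sensitivity to Seasonality

The loss from netload regression persists under an arbitrary seasonal profile.

**Proposition 2. Seasonal Regret Bound.** Let $\varphi=(\Delta-\xi)^2/2$ without power limits. Let $\xi_t=\bar\xi_t+\varepsilon_t$, where $\bar\xi_t$ is deterministic and the $\varepsilon_t$ are independent $\mathcal N(0,\sigma^2)$. Let $N-1$ count the times $0<t<T$ with $h_t^\star\in\{0,H\}$. Following (3) has expected regret at least $\sigma^2(T-\mathbb EN)^2/(8T)$ against $h^\star$.

*Proof.* The vector $\Delta^\star$ is the Euclidean projection of $(\xi_t)$ onto the polytope of feasible increments. It is therefore Lipschitz and piecewise affine, and the regret is at least $\frac12\|\Delta^\star-\hat\Delta\|^2$.

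The contact times cut the horizon into $N$ stretches $(\tau,\tau+j]$, on each of which $\Delta_t^\star-\xi_t$ is constant. On such a stretch, $\partial h^\star_{t-1}/\partial\xi_t=-(t-1-\tau)/j$ almost everywhere. Over the horizon, these derivatives sum to $-(T-N)/2$.

Both $h_t^\star-\hat h_t$ and $\hat h_{t-1}$ are orthogonal to $\varepsilon_t$. Gaussian integration by parts thus gives $\sum_t\mathbb E[(\Delta_t^\star-\hat\Delta_t)\varepsilon_t]=\sigma^2(T-\mathbb EN)/2$. The Cauchy–Schwarz inequality finishes the proof. ∎

## VI. Conclusion and Discussion

Averaged hindsight solutions protect the SoC bounds too weakly, and more data do not correct this. For large storage, the averaged price nevertheless has the optimal shape. Doubling its deviation from the mid-capacity price attains the best non-anticipatory cost to leading order.

These results have limits. Theorem 2 is asymptotic, uses long scenarios, and does not cover seasonal swings comparable to $H$. We report no simulations. Assumption 2 excludes fully piecewise linear costs, such as a convex hull model with finitely many vertices and a linear fuel cost. Our operator observes the current netload and has one storage that couples periods. Finally, we do not analyze finite tracking penalties or the SoC-augmented kernel of [1], whose closed-loop inputs can leave the support of its training data.

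## Appendix

### A. Normalization

Throughout, $H$ is large. Unless stated otherwise, the positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $\varphi$, $P$ and $k$. Let $L$ be a Lipschitz constant of $\varphi$, and let $R$ bound every feasible $|\Delta|$.

Replace $\varphi(\Delta,\xi)$ by $\varphi(\Delta,\xi)-\varphi(Z,\xi)-\lambda_0(\Delta-Z)$. This lowers all prices by $\lambda_0$ and changes none of the rules. We may thus assume that $\lambda_0=0$ and that $\mathcal E$ is the long-run average of $\varphi_t:=\varphi(\Delta_t,\xi_t)\ge0$. Write $A_t=A(\xi_t)$ and $u_t=\Delta_t-Z(\xi_t)$.

Convex duality gives $\varphi(D(\lambda))=\lambda(D(\lambda)-Z)-\int_0^\lambda(D-Z)$. Assumption 2 for small $\lambda$, and boundedness for other $\lambda$, then yield $|D(\lambda)-Z|\le C|\lambda|$ and

$$
D(\lambda)=Z+A\lambda+O(\lambda^2),\qquad \varphi(D(\lambda))=\tfrac12A\lambda^2+O(|\lambda|^3).\tag{10}
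$$

Since $D(\lambda)$ is a minimizer, every decision satisfies, for all $\lambda$ and all $\ell\ge1$,

$$
\varphi_t\ge\lambda u_t-\tfrac12A_t\lambda^2-C|\lambda|^3,\qquad |u_t|/\ell\le\varphi_t+C/\ell^2 .\tag{11}
$$

The second inequality follows from the first with $\lambda=\pm1/\ell$.

For a function $g$ of the state, let $\psi_g$ solve $\psi_g-P\psi_g=g-\mu g$, chosen linearly in $g$. With $\chi=P\psi_Z$, the variables

$$
M_t=Z(\xi_t)+\chi(\xi_t)-\chi(\xi_{t-1})
$$

are bounded martingale differences. Their conditional variance $v(\xi_{t-1})$ satisfies $\mu v=\sigma^2$.

### B. Proof of Theorem 1

If $|\lambda|>L$, the walk in Proposition 1 moves at full power in one direction and exits within $O(H)$ steps. Hence $|\Lambda|\le L$, and we may assume that $d=d(x)$ exceeds a large constant. Fix $0<|\lambda|\le\lambda_1$, where $\lambda_1$ is a small constant.

**(1) Exit Time.** Let $m=\mu D(\lambda,\cdot)=a\lambda+O(\lambda^2)$ and $\tilde x_t=x_t+P\psi_{D(\lambda,\cdot)}(\xi_t)$. The increments of $\tilde x$ equal $M_t+O(\lambda)$ and have conditional mean $m$.

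If $|m|\ge\sigma^2/(16H)$, optional stopping gives $|m|\,\mathbb E\tau\le H+C$. Otherwise, up to time $\tau$, the increments of $\tilde x_t^2$ have conditional mean at least $v(\xi_{t-1})-\sigma^2/2$. Those of $\tilde x_t^2+\psi_v(\xi_t)$ then have conditional mean at least $\sigma^2/2$.

In both cases $\mathbb E\tau\le CH^2$ from every starting point and state. The Markov property gives $\mathbb P(\tau>n)\le Ce^{-cH}$.

**(2) Exit Side.** For $0<|s|\le4a|\lambda|/\sigma^2$, put $X_t=\tilde x_t-\frac s2\psi_v(\xi_t)$, and define the increasing function $F_s(r)=(1-e^{-sr})/s$. The increment $X_t-X_{t-1}$ has conditional mean $m+\frac s2(v-\sigma^2)$ and conditional second moment $v+O(\lambda)$. Therefore

$$
\mathbb E[F_s(X_t-X_{t-1})\mid\xi_0,\dots,\xi_{t-1}]=a\lambda-\tfrac12s\sigma^2+O(\lambda^2).
$$

Take $s^\pm=2a\lambda/\sigma^2\pm C_1\lambda^2$, with $C_1$ large and then $\lambda_1$ small. The process $F_s(X_t-X_0)$ is a submartingale for $s=s^-$ and a supermartingale for $s=s^+$.

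According to the exit side, $X_\tau-X_0$ lies within a constant $C_2$ of $-x$ or of $H-x$. Optional stopping gives

$$
q(s^+,x+C_2)\le\mathbb P(x_\tau\le0)\le q(s^-,x-C_2),\qquad q(s,x):=\frac{e^{-sx}-e^{-sH}}{1-e^{-sH}} .
$$

Let $\Lambda^\circ$ be any random variable between $\Lambda(x+R+1)$ and $\Lambda(x-R-1)$. We prove the theorem for $\Lambda^\circ$, since this version is needed later. There are finitely many scenarios, so all their value functions are differentiable outside one countable set. Apply Proposition 1 at such points near $x\pm(R+2)$, use the monotonicity of $\Lambda$, and enlarge $C_2$. This gives

$$
\begin{aligned}
\mathbb P(\Lambda^\circ\ge\lambda)&\ge q(s^+,x+C_2)-Ce^{-cH},\\
\mathbb P(\Lambda^\circ>\lambda)&\le q(s^-,x-C_2)+Ce^{-cH}.
\end{aligned}\tag{12}
$$

For $s>0$ we have $e^{-sx}-e^{-sH}\le q(s,x)\le e^{-sx}$ and $1-q(-s,x)=q(s,H-x)$. Together with $|\Lambda|\le L$, these imply

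$$
\mathbb P(|\Lambda^\circ|>r)\le Ce^{-crd}\qquad\text{for all }r>0.\tag{13}
$$

**(3) Mean.** By (13),

$$
\mathbb E\Lambda^\circ=\int_0^{\lambda_1}\big[\mathbb P(\Lambda^\circ>\lambda)-\mathbb P(\Lambda^\circ<-\lambda)\big]\,\mathrm d\lambda+O(e^{-cd}).
$$

Insert (12) and substitute $s=|s^\pm|$, so that $\mathrm d\lambda=(\sigma^2/(2a)+O(s))\,\mathrm ds$. The $O(s)$ term contributes $O(\int_0^\infty se^{-csd}\mathrm ds)=O(d^{-2})$. Up to this error, $\mathbb E\Lambda^\circ$ lies between the values at $x'=x\pm C_2$ of

$$
\begin{aligned}
\frac{\sigma^2}{2a}\int_0^\infty[q(s,x')-q(s,H-x')]\,\mathrm ds
&=\frac{\sigma^2}{2a}\sum_{j\ge0}\Big[\frac1{x'+jH}-\frac1{H-x'+jH}\Big]\\
&=\frac{\pi\sigma^2}{2aH}\cot\frac{\pi x'}H .
\end{aligned}
$$

The derivative of this function is $O(d^{-2})$, which proves (6).

**(4) Median.** Let $x\le H/2$ and take $C_3$ large. For the $\lambda$ with $s^-=(\ln2)/x+C_3x^{-2}$, (12) gives $\mathbb P(\Lambda^\circ>\lambda)<1/2$.

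Next choose $\lambda$ with $s^+=(\ln2)/x-C_3(x^{-2}+xH^{-2})$. If $x\le c_3H$ for a small constant $c_3$, then $s^+\ge1/(2x)$, so $e^{-s^+H}\le8x^2/H^2$. It follows that

$$
q(s^+,x+C_2)\ge\frac12\Big(1+\frac{C_3-C_2}{x}+\frac{C_3x^2}{H^2}\Big)-\frac{8x^2}{H^2}\ge\frac12+\frac1x ,
$$

and hence $\mathbb P(\Lambda^\circ<\lambda)<1/2$. Both thresholds have the form (7). If $x>c_3H$, then (13) supplies thresholds $\pm C/H$, which also have that form. The upper half of the interval is symmetric. ∎

### C. Proof of Theorem 2

Define

$$
\omega=\frac\pi H,\qquad y(x)=\frac{\sin\omega x}{\omega},\qquad z=\tfrac12\ln(1+y^2),\qquad p=\frac{\sigma^2}{2a}z' .
$$

On $[0,H]$ we have $y\le d\le1+2y$, $y'^2=1-\omega^2y^2$ and $y''=-\omega^2y$. Differentiation gives

$$
z'=\frac{yy'}{1+y^2},\qquad z''+z'^2=-\omega^2+O(d^{-4}),\qquad |z^{(j)}|\le Cd^{-j}\quad(j=1,2,3).\tag{14}
$$

Theorem 1 and $|\Lambda|\le L$ give $\mathbb E\Lambda=p+O(d^{-2})$ on $(0,H)$.

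Functions of SoC are evaluated at $h_{t-1}$ unless an argument is shown. Let $[f]$ be the essential supremum of $|f|$ within distance $R+\|\chi\|_\infty$ of $h_{t-1}$. Let $\langle X\rangle$ be the limit of $T^{-1}\sum_{t\le T}\mathbb EX_t$ along a sequence of horizons that realizes (2). Only finitely many bounded averages occur, so after passing to a subsequence they all converge. Thus $\mathcal E=\langle\varphi_t\rangle$.

**(1) Balance Relations.** We use the perturbed test function method [15]. Consider a feasible non-anticipatory policy, a Lipschitz function $G$, and a function $f$ with Lipschitz second derivative. We claim that

$$
\langle G\cdot(A_t-a)\rangle=O(\langle[G']\rangle),\tag{15}
$$

$$
\big\langle f'u_t+\tfrac12\sigma^2f''\big\rangle=O\big(\langle[f'']\,|u_t|+[f''']\rangle\big).\tag{16}
$$

The Poisson equation and summation by parts turn the left side of (15) into

$$
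\langle G(h_{t-1})(\psi_A(\xi_t)-\psi_A(\xi_{t+1}))\rangle=\langle(G(h_t)-G(h_{t-1}))\,\psi_A(\xi_{t+1})\rangle .
$$

This proves (15). The same argument applies with $v(\xi_{t-1})-\sigma^2$ in place of $A_t-a$.

For (16), the process $\tilde h_t=h_t+\chi(\xi_t)$ has increments $M_t+u_t$. Taylor's formula gives

$$
f(\tilde h_t)-f(\tilde h_{t-1})=f'(\tilde h_{t-1})M_t+f'u_t+\tfrac12f''M_t^2+O([f'']|u_t|+[f''']).
$$

The left side and the martingale term average to zero. Moreover, $\langle f''M_t^2\rangle=\langle f''v(\xi_{t-1})\rangle=\sigma^2\langle f''\rangle+O(\langle[f''']\rangle)$. This proves (16).

**(2) Lower Bound for All Policies.** For large $K$, let $\omega_K=\pi/(H+2K)$ and $\ell(x)=\sin(\omega_K(x+K))/\omega_K$. Then $\ell\ge K/2$ on $[0,H]$. The function $f=\ln\ell$ satisfies $f''=-\ell^{-2}$, $f'^2=\ell^{-2}-\omega_K^2$ and $|f'''|\le2\ell^{-3}$.

Use (11) with $\lambda=\gamma\sigma^2f'/a$, where $\gamma\in[\frac12,1]$. Then (15) and (16) give

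$$
\mathcal E\ge\frac{\sigma^4}{2a}\big\langle\gamma\ell^{-2}-\gamma^2(\ell^{-2}-\omega_K^2)\big\rangle-C\langle\ell^{-3}+\ell^{-2}|u_t|\rangle .
$$

By the second part of (11), there is a constant $C_4$, independent of $K$ and $\gamma$, such that

$$
\Big(1+\frac{C_4}K\Big)\mathcal E\ge\frac{\sigma^4}{2a}\Big[\gamma^2\omega_K^2+\Big(\gamma(1-\gamma)-\frac{C_4}K\Big)\langle\ell^{-2}\rangle\Big].
$$

Taking $K=\sqrt H$ and $\gamma=1-2C_4/K$ proves (a). Taking $K$ to be a large constant and $\gamma=\frac12$ shows that every policy also satisfies

$$
\mathcal E\ge c\langle d^{-2}\rangle.\tag{17}
$$

**(3) Common Form of the Rules.** We show that each rule admits prices $\lambda_t$ such that

$$
\begin{gathered}
|\lambda_t-kp|\le C(\eta/d+d^{-2}+\rho\,\omega^2d),\\
u_t=A_t\lambda_t+O(d^{-2}),\qquad\varphi_t=\tfrac12A_t\lambda_t^2+O(d^{-3}),
\end{gathered}\tag{18}
$$

and that

$$
u_t\ge-C/H\ \text{ if }h_{t-1}\le H/4,\qquad u_t\le C/H\ \text{ if }h_{t-1}\ge3H/4.\tag{19}
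$$

The mean rule has $k=1$, and the median rule has $k=\ln2$. We set $\rho=1$ for the median rule and $\rho=0$ otherwise. The tolerance $\eta\in[0,1]$ is zero except in (e). For bounded $d$, (18) holds with $\lambda_t=0$, so it needs checking only for large $d$.

*Gain-$k$ rule.* Suppose that

$$
|\bar\Lambda-p|\le C(\eta/d+d^{-2})\quad\text{on }(0,H).\tag{20}
$$

For exact expectations, this holds with $\eta=0$. When $d$ is large, $h_t$ is interior. Optimality in (5) then gives $\Delta_t=D(\lambda_t,\xi_t)$, where $\lambda_t$ lies between the one-sided limits of $k\bar\Lambda-(k-1)\bar\Lambda(H/2)$ at $h_t$. Since $p(H/2)=0$ and $|p'|\le Cd^{-2}$, (18) follows from (10).

If $h_{t-1}\le H/4$, then $h_t<H/2$, and an active lower bound can only raise the price. Thus $\Delta_t=D(\lambda,\xi_t)$ for some $\lambda\ge\bar\Lambda(H/2)\ge-C/H$. This and its mirror image give (19).

*Mean and median rules.* Apply the same optimality argument to (4). For large $d$, it gives $h_t^\circ-h_{t-1}=D(\Lambda^\circ,\xi_t)$ with $\Lambda^\circ$ as in Appendix B. For $h_{t-1}\le H/4$, it gives $h_t^\circ-h_{t-1}-Z(\xi_t)\ge-C|\Lambda(H/2)|$, and symmetrically near $H$. By (13), both rules satisfy (19).

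For the mean rule, take $\lambda_t=p$. Equations (6), (10) and (13) give $u_t=A_tp+O(d^{-2})$. If $A_t>0$, then $D(\cdot,\xi_t)$ is locally invertible, so $\Delta_t=D(p+O(d^{-2}),\xi_t)$ and (10) gives the cost. If $A_t=0$, Jensen's inequality gives $0\le\varphi_t\le C\,\mathbb E|\Lambda^\circ|^3=O(d^{-3})$.

For the median rule, $D$ is monotone, and it is continuous near $0$. Hence $\Delta_t=D(\lambda_t,\xi_t)$ for some $\lambda_t$ between the two thresholds in Appendix B(4). Both thresholds equal $p\ln2+O(d^{-2}+\omega^2d)$, so (18) holds.

**(4) Time Spent Near the Bounds.** Put $\beta=k-1$ if $k\le1$, and $\beta=\min\{(k-1)/2,1/4\}$ if $k>1$. When $k>1$, assume that $\eta$ is below a small constant. We prove

$$
\langle d^{-k-5/4}\rangle\le C\omega^{1+k}\quad(k\le1),\qquad\langle d^{-2-\beta}\rangle\le C\omega^{2+\beta}\quad(k>1).\tag{21}
$$

Let $K$ be a large constant and let $H\ge K^2$. Until $K$ is fixed, no other constant depends on it. Define $w>0$ on $\mathbb R$ by $w(0)=1$ and $w'/w=g$, where $g(y)=1/(2K)$ for $y\le K$ and

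$$
g(y)=\min\Big\{\frac1{2K},\ \frac1y\Big(-1-\beta+\frac{4K}{K+y^{1/4}}\Big)\Big\}\qquad\text{for }y>K.
$$

In this step let $\ell=\max\{y,K\}$. The function $g$ is continuous, with $|g|\le C/\ell$ and $|g'|\le C/\ell^2$ almost everywhere. For $f(x)=\int_0^{y(x)}w$ we therefore have

$$
f'=wy',\qquad f''=wg+O(w\omega^2\ell),\qquad[f'']\le Cw/\ell,\qquad[f''']\le Cw/\ell^2 .
$$

Let $\kappa=\min\{1,(2y/K-1)^+\}$, and let $C'$ be the constant implicit in (16). We claim that

$$
f'u_t-C'[f'']|u_t|\ \ge\ \kappa A_tkpf'-Cw\,(\eta/\ell+\ell^{-2}+\omega^2\ell).\tag{22}
$$

For $y\ge K/2$, (18) gives $|u_t|\le C/\ell$ and yields (22) with $1$ in place of $\kappa$. For $y\le K$, (19) gives $y'u_t\ge|u_t|/2-C/H$, which yields (22) with $0$ in place of $\kappa$ when $K$ is large. On the overlap, a convex combination of these two inequalities proves the claim.

The function $G=\kappa kpf'$ satisfies $[G']\le Cw/\ell^2$ and

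$$
aG=\tfrac12\sigma^2\kappa kw/y+O\big(w(\ell^{-3}+\omega^2\ell)\big).
$$

Averaging (22) with (15) and (16) gives

$$
\langle w\,(g+\kappa k/y)\rangle\le C\langle w\,(\eta/\ell+\ell^{-2}+\omega^2\ell)\rangle .\tag{23}
$$

Check each branch of $g$, using $4K/(K+y^{1/4})\ge2y^{-1/4}$ for $y\ge1$. In every case,

$$
g+\kappa k/y\ge c\big((k-1-\beta)/\ell+\ell^{-5/4}\big).
$$

For large $K$ and small $\eta$, the left side of (23) thus absorbs the first two terms on its right. Here we use that $\eta=0$ when $k\le1$.

Now fix $K$. Then $\ell\asymp d$. Also $w\asymp d^{-1-\beta}$, because $g+(1+\beta)/y$ is integrable at infinity. For $k\le1$ we obtain $\langle d^{-k-5/4}\rangle\le C\omega^2\langle d^{1-k}\rangle\le C\omega^{1+k}$. For $k>1$, Jensen's inequality gives

$$
\langle d^{-2-\beta}\rangle\le C\omega^2\langle d^{-\beta}\rangle\le C\omega^2\langle d^{-2-\beta}\rangle^{\beta/(2+\beta)} .
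$$

This proves (21).

**(5) Exact Constants.** Suppose $[f^{(j)}]\le\Phi d^{-j}$ for $j=1,2,3$, where $\Phi$ is a function of $d$. Inserting (18) into (16) and using (15) gives

$$
|\langle f''+kz'f'\rangle|\le C\langle\Phi\,(\eta d^{-2}+d^{-3})\rangle+C_5\,\rho\,\omega^2\langle d\,|f'|\rangle ,\tag{24}
$$

with constants independent of $f$. When $\eta=\rho=0$, (15) and (18) also give

$$
\mathcal E=\frac{k^2\sigma^4}{8a}\langle z'^2\rangle+O(\langle d^{-3}\rangle).\tag{25}
$$

For $k>1$, take $f=z$. By (14), (21) and (24), $(k-1)\langle z'^2\rangle=\omega^2+O(\omega^{2+\beta})$. Since $\Gamma=\sigma^4\omega^2/(2a)$, (25) proves (d).

For $k=1$, take $f=z^2/2$ and $\Phi=C\ln(1+d)$. Then $f''+z'f'=z'^2-\omega^2z+O(\Phi d^{-4})$. By (21), $\langle\Phi d^{-3}\rangle\le C\langle d^{-9/4}\rangle\le C\omega^2$. Since $z=\ln d+O(1)$, (24) and (25) give

$$
\mathcal E=\tfrac14\Gamma\,\big(\langle\ln d\rangle+O(1)\big).
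$$

Clearly $\langle\ln d\rangle\le\ln H$. Then (17) gives $\langle d^{-2}\rangle\le C\omega^2\ln H$, and Jensen's inequality gives

$$
\langle\ln d\rangle\ge-\tfrac12\ln\langle d^{-2}\rangle\ge\ln H-\tfrac12\ln\ln H-C .
$$

This proves (c).

**(6) Median Rule.** Here $k=\ln2<3/4$. By (18) and (21),

$$
\mathcal E\le C\langle d^{-2}\rangle\le C\langle d^{-k-5/4}\rangle\le C\omega^{1+k}.
$$

In particular, $\langle d^{-1}\rangle\to0$.

For the lower bound, first take $f=y^2$ and $\Phi=Cd^2$ in (24). Since $f''=2-4\omega^2y^2$ and $z'f'\ge0$, we get $2\le C\langle d^{-1}+\omega^2d^2\rangle$. Thus $\langle d^2\rangle\ge cH^2$. As $d\le H$, this implies $\langle d^{1-k}\rangle\ge cH^{1-k}$.

Next take $f(x)=\int_0^{y(x)}w$, now with $w(y)=(1+y^2)^{-k/2}\exp(-C_5^2\omega^2y^2)$, and let $\Phi=Cd^{1-k}$. Direct differentiation gives

$$
f''+kz'f'=-\omega^2yw\,(1+2C_5^2y'^2).
$$

From $d\le1+2y$ we have $C_5d|y'|\le C_5+y(\frac12+2C_5^2y'^2)$. Since $w\le1$, (24) yields

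$$
\tfrac12\omega^2\langle yw\rangle\le C\langle d^{-2-k}\rangle+C\omega^2 .
$$

Finally, $yw\ge cd^{1-k}-C$, so $\langle d^{-2}\rangle\ge\langle d^{-2-k}\rangle\ge c\omega^{1+k}$. By (17), $\mathcal E\ge c\omega^{1+k}$, which proves (b).

**(7) Finitely Many Scenarios.** Let $k=2$ and $\eta=c\sqrt\epsilon$ with $c$ small. Form a grid from $H/2$, the points $(1+\eta)^j\le H/2$ with $j\ge0$, and their mirror images. It has $O(\eta^{-1}\ln H)$ points.

By (13), the variables $d(x)\Lambda(x)$ are uniformly subexponential. At each grid point, Bernstein's inequality gives

$$
\mathbb P\big(|\bar\Lambda-\mathbb E\Lambda|>\eta/d\big)\le2e^{-cS\eta^2}.
$$

For the stated $S$, none of these events occurs with probability at least $1-\delta$. Between adjacent grid points, $\bar\Lambda$ is monotone and $p$ varies by $O(\eta/d)$. Outside the grid, $d\le2$ and $|\bar\Lambda|\le L$. Hence (20) holds, and so does (21) with $\beta=1/4$. In particular, $\langle d^{-2}\rangle\le C\omega^2$ and $\langle d^{-3}\rangle\le C\omega^{9/4}$.

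Completing the square around $2p$ in (18) gives

$$
\varphi_t=2pu_t-2A_tp^2+O(\eta^2d^{-2}+d^{-3}).
$$

Apply (15), then (16) with $f=z$, and finally (14). We obtain

$$
\mathcal E=-\frac{\sigma^4}{2a}\langle z''+z'^2\rangle+O(\eta^2\omega^2+\omega^{9/4})=\Gamma\,\big(1+O(\eta^2+H^{-1/4})\big).
$$

This proves (e). ∎

### D. Proof of Theorem 3

Define

$$
U(\xi)=\sum_{t=1}^T\mathbb E[h_t^\star\mid\xi_t=\xi],\qquad W(\xi)=\sum_{t=1}^T\mathbb E[h_{t-1}^\star\mid\xi_t=\xi].
$$

The map $h_t\mapsto H-h_{T-t}$ reverses the order of the increments. It preserves the SoC bounds, the endpoints and the tie-breaking criterion. It therefore sends $h^\star$ to the selected optimum for $(\xi_T,\dots,\xi_1)$.

The reversed netloads have the same law as the original ones, so $U=TH-W$. Since $h_0^\star=h_T^\star$, we also have $\mu U=\mu W=TH/2$.

Because $\mathcal G_t$ contains $\xi_t$, we have $\mathbb E[\hat h_t\mid\xi_t]=\mathbb E[h_t^\star\mid\xi_t]$. Because $\mathcal G_{t-1}$ is independent of $\xi_t$, we have $\mathbb E[\hat h_{t-1}\mid\xi_t]=\mathbb Eh_{t-1}^\star$. The left side of (8) is thus $U-TH/2=(U-W)/2$, which proves (8).

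The oracle could follow the gain-$2$ rule and return to $H/2$ during the last $O(H)$ periods. By Theorem 2(d), its normalized expected cost per period is at most $C/H^2$ for all large $T$. The second part of (11), with $\ell=H$, then gives $(U-W)/T=Z+O(1/H)$ in every state.

By Jensen's inequality, (8) and the Lipschitz property,

$$
\frac1T\sum_{t=1}^T\mathbb E\varphi(\hat h_t-\hat h_{t-1},\xi_t)\ge\sum_\xi\mu(\xi)\,\varphi\Big(\frac{U(\xi)-W(\xi)}{2T},\xi\Big)\ge\sum_\xi\mu(\xi)\,\varphi\Big(\frac{Z(\xi)}2,\xi\Big)-\frac CH .
$$

Since $\mu Z=0$, this is (9) in normalized form. The last sum is positive because $Z(\xi)$ is the unique zero of the normalized cost and $\sigma>0$ forces $Z\not\equiv0$. ∎
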